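# A Sharp Threshold for Relaxed Adjoint Projection in Super-Resolution Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-resolution from block-averaged data tends to leave blocky artifacts. Reid, Drummy, Bouman, and Buzzard suppress them by back-projecting with bicubic interpolation in place of the true adjoint, and show that this Relaxed Adjoint Projection (RAP) can be read as a change of prior. We ask how much mismatch a convex prior can absorb before reconstruction becomes intractable.

The answer is given by one explicit number $\Gamma$, computed from the back-projector, the data weights, and the curvature bounds of the prior. If $\Gamma<1$, the equilibrium is unique. For the usual parameters, the unmodified consensus iteration then converges linearly, even when the problem is not monotone. If $\Gamma>1$, there are smooth, strongly convex, shift-invariant priors with a unique equilibrium for which every algorithm needs exponentially many denoiser calls.

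For bicubic back-projection, the exponent is proportional to the number of measured pixels. The largest prior condition number that is safe for all weights is about 9.5 at 4x and 8.5 at 8x.

**Index Terms:** Adjoint Mismatch, MACE, Plug-and-Play, Query Complexity, Super Resolution

## I. Introduction

A microscope can cover a large field of view quickly if it records at low resolution and leaves the fine detail to be reconstructed. Plug-and-Play methods [2] do this by alternating a data-fitting step with a denoiser. Multi-Agent Consensus Equilibrium (MACE) [3] describes the point at which the two steps balance.

When the sensor averages over $L\times L$ blocks, the data-fitting step adds a piecewise constant correction, and the blocks can survive into the reconstruction. Reid et al. [1] therefore spread the correction by bicubic interpolation. They prove that a sufficiently small mismatch of this kind has the same equilibria as the true adjoint with a modified prior.

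With the true adjoint, every strongly convex prior gives an easy problem. The modified prior, however, need not come from a convex function, or from any function. This leaves a basic question open: *for a given back-projector, which convex priors still give a problem that can be solved?*

We answer this question in terms of the curvature bounds of the prior. Our contributions are:

- An explicit index $\Gamma$ such that equilibria always exist, or are always unique, exactly when $\Gamma<1$.
- A proof that the iteration of [1], for its usual parameters, converges on this entire range. No step size has to shrink as the threshold is approached.
- An exponential lower bound for all algorithms at any fixed margin above the threshold, using only convex priors.
- Closed formulas for the threshold under bicubic back-projection.

## II. Related Work & Problem Formulation

Unmatched back-projectors have a long history in tomography [4], and the linear theory includes ways to repair divergence [5]. With convex regularizers, sufficient conditions for convergence are known for proximal gradient [6], Chambolle–Pock [7], primal-dual Douglas–Rachford [8], and other splittings [9]. These conditions keep the overall problem monotone. The convergence statement in [1] instead assumes that the denoiser is nonexpansive in coordinates that diagonalize the forward agent.

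The closest results go beyond monotonicity. Evens et al. [10] prove convergence of Douglas–Rachford splitting for semimonotone operators, and Pesquet and Roldán [11] apply semimonotonicity to adjoint mismatch. Both give sufficient conditions that tie the algorithm's parameters to the moduli of the operators. We know of no earlier condition that is necessary and sufficient for a given back-projector with nonlinear priors, and of no earlier exponential lower bound caused by mismatch.

Our tools have the following sources. The convergence proof uses the small-gain argument of Zames [12], in the frequency-domain spirit of [13]. That test is generally only sufficient, and the new step is to show that it is exact for RAP.

The lower bound adapts the hidden paths of Hirsch, Papadimitriou, and Vavasis [14] and Rubinstein's use of codes [15]. A smooth version with dimension-dependent derivative bounds appears in [16]. Encoding a vector field in a gradient by pairing it with a multiplier is familiar from min-max optimization [17]. Here the encoding must fit within an arbitrarily small margin above the threshold.

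### A. Forward Model and Back-Projector

Let $L\ge2$ and $N=L^2M$, and let $A\in\mathbb R^{M\times N}$ sum over $L\times L$ blocks, so that $AA^T=L^2I$. For data $y$ and a back-projector $B\in\mathbb R^{N\times M}$, the RAP agent is
$$F(x)=x+\tau B\left(y-\tfrac1{L^2}Ax\right)=(I-Q)x+\tau By,\qquad Q=\tfrac{\tau}{L^2}BA .$$
The parameter $\tau\in(0,1)$ tends to 1 as the measurement noise vanishes. As in the proofs in [1], clipping of negative values is omitted.

We assume that $B$ is *admissible*: $\mathbb R^M$ has an orthonormal basis $f_1,\dots,f_M$ with
$$ABf_j=L^2s_jf_j,\qquad B^TBf_j=L^2b_j^2f_j,\qquad 0<s_j\le1,\quad b_j>0 .$$
Then $s_j/b_j$ is the cosine of the angle between $Bf_j$ and $A^Tf_j$. The true adjoint has $s_j=b_j=1$. Section IV shows that bicubic interpolation is admissible.

### B. Prior Model

Fix $0<m<\ell\le\infty$ and set
$$\alpha=\frac1{1+\ell},\qquad \beta=\frac1{1+m},\qquad c=\frac{\alpha+\beta}2,\qquad d=\frac{\beta-\alpha}2 .$$
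Let $\mathcal D(m,\ell)$ be the class of denoisers $H=cI+dh$ with $h$ nonexpansive.

This class contains the proximal map of every prior $g$ with $mI\preceq\nabla^2g\preceq\ell I$, since that map has a symmetric Jacobian with spectrum in $[\alpha,\beta]$. It also contains denoisers that are not proximal maps. In particular, $\mathcal D(m,\infty)$ consists of the resolvents of all maximal $m$-strongly monotone operators.

### C. MACE Formulation

Fix a weight $\mu\in(0,1)$. For $\mathbf v=(v_1,v_2)$, put
$$\bar v=\mu v_1+(1-\mu)v_2,\qquad r_1=F(v_1)-\bar v,\qquad r_2=H(v_2)-\bar v .$$
The *residual* of $\mathbf v$ is $\|(r_1,r_2)\|$, and an *equilibrium* is a point with zero residual. Algorithm 1 of [1], with relaxation $\rho>0$, repeats
$$x_1=F(v_1),\quad x_2=H(v_2),\quad z=\mu(2x_1-v_1)+(1-\mu)(2x_2-v_2),\quad v_i\leftarrow v_i+2\rho(z-x_i).\tag{1}$$
Its fixed points are the equilibria.

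To eliminate $v_1$, define
$$K=\mu cQ+(1-\mu)(1-c)(I-Q),\qquad T=dK^{-1}\big((1-\mu)I-Q\big),\qquad v_0=\mu\tau K^{-1}By .$$
The eigenvalues of $Q$ are $0$ and the $\tau s_j$, so $K$ is invertible. Substituting $\mu v_1=H(v_2)-r_2-(1-\mu)v_2$ into the definition of $r_1$ gives
$$K\big(v_2-v_0-Th(v_2)\big)=\mu(r_2-r_1)-(I-Q)r_2 .\tag{2}$$
Equilibria therefore correspond one-to-one to solutions of
$$v_2=v_0+Th(v_2).\tag{3}$$

## III. The RAP Threshold

Define
$$D_j=\frac{1-\mu}{\mu}\Big(\frac1\tau-s_j\Big),\qquad \gamma_j=\frac{(1/m-1/\ell)\,b_j}{(1/m+1/\ell)\,s_j+2D_j},\qquad \Gamma=\max_j\gamma_j .\tag{4}$$
For the true adjoint, $\Gamma<1$ always. If some $b_j>s_j$, then $\Gamma>1$ for all small enough $m$. The three theorems below are proved in the appendix.

### A. Existence and Uniqueness

**Theorem 1.** *The following are equivalent:*

1. *$\Gamma<1$.*
2. *For every $H\in\mathcal D(m,\ell)$ and every $y$, there is at least one equilibrium.*
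3. *For every $H\in\mathcal D(m,\ell)$ and every $y$, there is at most one equilibrium.*

*If $\Gamma<1$, the right side of (3) is a contraction. If $\Gamma\ge1$, statements 2 and 3 both fail for a symmetric linear denoiser.*

To compare with earlier work, write $H=(I+\phi)^{-1}$. The reconstruction $x=\bar v$ solves
$$0\in\phi(x)+\tfrac{\mu}{1-\mu}(I-Q)^{-1}(Qx-\tau By).$$
By Lemma 1 below, the symmetric part of the matrix acting on $x$ has least eigenvalue $-\max_j(b_j-s_j)/(2D_j)$. The strong monotonicity condition of [9, Prop. 3.4] is thus
$$m>\max_j\frac{b_j-s_j}{2D_j}.\tag{5}$$
This is exactly $\Gamma<1$ for $\ell=\infty$, so in that case (5) is also necessary. For finite $\ell$, the condition $\Gamma<1$ is weaker, and it allows $m$ to be arbitrarily small.

### B. Convergence Below the Threshold

An iteration can oscillate around a unique equilibrium without approaching it. For the usual parameters, this does not happen with RAP.

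**Theorem 2.** *Assume either*

- *(i) $\rho\le1/2$ and $m\le1/4$, with any weight $\mu$; or*
- *(ii) $\rho\le1$, $\mu\ge1/2$, and $m\ell\le1$.*

*Then (1) converges for every $H\in\mathcal D(m,\ell)$, every $y$, and every starting point if and only if $\Gamma<1$. If $\Gamma\le\bar\Gamma<1$, then*
$$\|\mathbf v^k-\mathbf v^*\|\le Cr^k\|\mathbf v^0-\mathbf v^*\|,$$
*where $C$ and $r<1$ depend only on $m,\ell,\tau,\mu,\rho,\bar\Gamma$.*

Case (i) includes the ADMM value $\rho=1/2$. The condition $m\le1/4$ says only that the class allows a denoiser gain of at least $0.8$. Outside (i) and (ii), iterating (3) still converges linearly whenever $\Gamma<1$, with one denoiser call per step.

### C. Hardness Above the Threshold

The counterexample in Theorem 1 is a singular linear system. One might hope that a better algorithm could handle $\Gamma>1$ whenever the equilibrium is unique and the prior is well behaved. The next theorem rules this out.

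Let $\mathcal G$ be a finite group of orthogonal maps of $\mathbb R^N$ in which only the identity fixes every vector in the range of $B$. The main example is the group of cyclic shifts of the high-resolution image.

**Theorem 3.** *There are absolute constants $c_0,n_0>0$ with the following property. Suppose that all $b_j\le\bar b$, and that $\gamma_j\ge1+\delta$ for $n\ge n_0$ indices $j$, where $\delta>0$. Then there are data $y$ and a finite family of priors $g$ such that:*

1. *Each $g$ is $C^\infty$ and $\mathcal G$-invariant, and satisfies $mI\preceq\nabla^2g\preceq\ell I$.*
2. *Each denoiser $H=\operatorname{prox}_g$ gives exactly one equilibrium. All of these equilibria lie in one ball of radius $C$.*
3. *Let $g$ be drawn uniformly from the family. Any randomized algorithm that accesses $g$ only through at most $e^{c_0n}$ calls to $H$ finds a point of residual at most $1/C$ with probability at most $e^{-c_0n}$.*

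*The constant $C$ depends only on $m,\ell,\tau,\mu,\delta,\bar b$.*

The algorithm may know $A$, $B$, $y$, and the family, and may compute without limit between calls. The difficulty is caused by the mismatch: with $B=A^T$, the same priors are handled by (3) at a rate independent of the image size.

## IV. Results for Bicubic Back-Projection

Take a square periodic grid. Let $B$ evaluate Keys' cubic interpolant [18], with parameter $-1/2$, at the centers of the high-resolution pixels. Write $\langle\cdot\rangle$ for the average over the offsets $x=|2i+1-L|/(2L)$, $0\le i<L$. With $u=1-\cos\theta$, define
$$s(\theta)=1-\langle x^2\rangle u-\langle x^2(1-x)\rangle u^2,$$
$$b(\theta)^2=1-3\langle x^2(1-x)^2\rangle u^2-2\langle x^3(1-x)^3\rangle u^3 .$$

**Proposition 1.** *Bicubic interpolation is admissible in the real Fourier basis. A mode of frequency $(\theta_1,\theta_2)$ has $s_j=s(\theta_1)s(\theta_2)$ and $b_j=b(\theta_1)b(\theta_2)\le1$.*

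### A. Safe Condition Numbers

The $D_j$ are positive and tend to 0 as $\mu\to1$. Hence $\Gamma<1$ for all $\tau$ and $\mu$ if and only if
$$\frac\ell m\le\min_j\frac{b_j+s_j}{b_j-s_j}.$$
This has the form of Wielandt's classical relation between angles and condition numbers. Table I evaluates it by numerically minimizing the one-variable function $s(\theta)^2/b(\theta)^2$.

**Table I.** Bicubic thresholds in the limit of large images.

| Factor $L$ | $\min_j s_j/b_j$ | Largest safe $\ell/m$ |
|---|---|---|
| 2 | 0.889 | 17.0 |
| 4 | 0.810 | 9.52 |
| 8 | 0.789 | 8.47 |

### B. An Example at 4x

Take $L=4$ and $\mu=0.8$, the weight used for simulated data in [1], and let $\tau=0.9$. The frequency $(\pi/2,\pi/2)$ has $s_j\approx0.759$, $b_j\approx0.885$, and $D_j\approx0.088$.

The monotonicity condition (5) then requires $m>0.71$, so the denoiser must shrink every difference of images by a factor below $0.59$. With $\rho=1/2$, Theorem 2 gives convergence for every $m\le1/4$ and $\ell\le9.5m$.

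Now allow denoiser gains in $[0.2,0.9]$, that is, $m=1/9$ and $\ell=4$. The same frequency has $\gamma_j>1.07$. By continuity, a fixed fraction of the modes of a large image have $\gamma_j\ge1.05$. On a large grid, no nontrivial cyclic shift fixes a column of $B$. Theorem 3 therefore gives a lower bound of $e^{\Omega(M)}$ calls with shift-invariant priors. The same argument applies whenever (4) exceeds 1 at some frequency.

## V. Conclusion

A convex prior can absorb a mismatched back-projector up to the threshold $\Gamma=1$. Below it, the equilibrium is unique and can be computed at a linear rate. Above it, strong convexity, smoothness, shift invariance, and uniqueness together do not permit an efficient algorithm.

These are worst-case statements for the unclipped update, and they do not predict failure for a particular trained network. They do show that any efficiency guarantee beyond the threshold must use some further property of the denoiser.

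## Appendix

We first reduce the linear algebra to $2\times2$ blocks and prove Theorem 1. We then show that zero frequency is the worst case for the iteration, which gives Theorem 2. Finally, we embed a hard fixed-point problem in the blocks above the threshold, which gives Theorem 3.

### A. Block Structure and Theorem 1

**Lemma 1.** *In a suitable orthonormal basis, $Q$ is the direct sum of a zero matrix and the blocks*
$$Q_j=\tau\begin{pmatrix}0&\sqrt{b_j^2-s_j^2}\\0&s_j\end{pmatrix},\qquad j=1,\dots,M .$$
*The vector $Bf_j$ lies in the $j$th plane and is an eigenvector of $Q$.*

*Proof.* The vectors $\hat f_j=A^Tf_j/L$ form an orthonormal basis of $(\ker A)^\perp$. The vectors $\check f_j=Bf_j/L-s_j\hat f_j$ lie in $\ker A$, are pairwise orthogonal, and have squared norms $b_j^2-s_j^2$. Also, $Q=0$ on $\ker A$ and $Q\hat f_j=\tau(\check f_j+s_j\hat f_j)$.

Normalize the nonzero $\check f_j$ and complete them to an orthonormal basis of $\ker A$. Since $\dim\ker A\ge M$, each $j$ with $\check f_j=0$ can be assigned its own spare basis vector. Finally, $QBf_j=\tau s_jBf_j$. ∎

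Every rational function of $Q$ splits in the same way. On the zero part it acts as it does on the first basis vector of any block, so it suffices to bound the blocks. The eigenvalues of the block $T_j$ of $T$ are
$$d\,\frac{(1-\mu)(1-p)-\mu p}{(1-\mu)(1-c)(1-p)+\mu cp},\qquad p\in\{0,\tau s_j\}.\tag{6}$$
They lie in $(-1,1)$, because $d<1-c$, $d\le c$, and $p<1$.

Put $\nu=2\mu-1$. For complex $\zeta\ne0$ and real $t$, define
$$S=\tfrac12(\zeta-\zeta^{-1}),\qquad E_\pm=\tfrac12(\zeta+\zeta^{-1})\pm\nu,$$
$$X_t=tS+(1-t)E_-,\qquad Y_t=tE_++(1-t)S,\qquad Z_t=X_t(I-Q)+Y_tQ .$$
Let $Z'=Z_1-Z_0$, and let $T(\zeta)=-dZ'Z_c^{-1}$ where this is defined. At $\zeta=1$ we have $Z_c=2K$ and $T(1)=T$. Finally, set
$$q_0=\operatorname{Re}X_\alpha\bar X_\beta,\qquad q_1=\tfrac12(\bar X_\alpha Y_\beta+\bar X_\beta Y_\alpha),\qquad \Delta=d(1-\nu^2).$$

**Lemma 2.** *Consider a block with parameters $0\le s\le1$ and $b\ge s$. If $q_0>0$ and*
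$$|(1-\tau s)q_0+\tau sq_1|>\Delta\tau b,\tag{7}$$
*then $Z_c$ is invertible and $\|T(\zeta)\|<1$ on this block. At $\zeta=1$, the numbers $\|T_j\|-1$ and $\gamma_j-1$ have the same sign.*

*Proof.* Let $q_2=\operatorname{Re}Y_\alpha\bar Y_\beta$. Since $E_+E_--S^2=1-\nu^2$, expansion gives
$$|q_1|^2-q_0q_2=\tfrac14|X_\alpha Y_\beta-X_\beta Y_\alpha|^2=\Delta^2 .$$
We have $Z_\alpha=Z_c-dZ'$ and $Z_\beta=Z_c+dZ'$. Completing the square in $\operatorname{Re}\langle Z_\alpha x,Z_\beta x\rangle$ therefore yields
$$q_0\big(\|Z_cx\|^2-d^2\|Z'x\|^2\big)=\|q_0(I-Q)x+q_1Qx\|^2-\Delta^2\|Qx\|^2 .$$
For $x=(x_1,x_2)\in\mathbb C^2$, the right side equals
$$\Big|q_0x_1+(q_1-q_0)\tau\sqrt{b^2-s^2}\,x_2\Big|^2+\Big(|(1-\tau s)q_0+\tau sq_1|^2-\Delta^2\tau^2b^2\Big)|x_2|^2 .$$
This form is positive definite if (7) holds, which proves the first claim. It is semidefinite and singular in the case of equality, and it takes negative values if (7) is reversed.

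Put $\eta=\alpha(1-\beta)+\beta(1-\alpha)$. At $\zeta=1$,
$$q_0(1)=(1-\alpha)(1-\beta)(1-\nu)^2>0,\qquad q_1(1)=\tfrac12\eta(1-\nu^2)>0 .$$
Using $\alpha/(1-\alpha)=1/\ell$ and $\beta/(1-\beta)=1/m$, the ratio of the right side of (7) to the left side is $\gamma_j$. ∎

**Lemma 3.** *Suppose $\gamma_j\ge1$, and put $\sigma_j=\|T_j\|\ge1$. There are an orthonormal basis $a_j,a_j^\perp$ of the $j$th plane and a symmetric matrix $J_j$ of norm $1/\sigma_j$ such that, in this basis,*
$$T_jJ_j=\operatorname{diag}(1,w_j),\qquad |w_j|\le\frac d{1-c}<1,\qquad \kappa_j:=\langle a_j,T_ja_j^\perp\rangle\ne0 .$$
*If $\gamma_j\ge1+\delta$ and $b_j\le\bar b$, then $\sigma_j-1$ and $|\kappa_j|$ are at least some $\delta'>0$ depending only on $m,\ell,\tau,\mu,\delta,\bar b$.*

*Proof.* Choose unit singular vectors with $T_j\tilde a_j=\sigma_ja_j$ and $T_j^Ta_j=\sigma_j\tilde a_j$. If $\kappa_j=0$, then $\tilde a_j=\pm a_j$. In that case $\pm\sigma_j$ is an eigenvalue of $T_j$, contrary to (6).

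Let $J_j$ be $1/\sigma_j$ times the reflection that exchanges $a_j$ and $\tilde a_j$. Both $T_jJ_j$ and its transpose fix $a_j$, so $T_jJ_j$ is diagonal. By (6), its second entry has modulus $|\det T_j|/\sigma_j^2\le d/(1-c)$.

These arguments also apply when $s=0$. The last claim follows by compactness of the set of triples $(s,b,a)$ with $0\le s\le\min(1,b)$, $b\le\bar b$, $\gamma\ge1+\delta$, and $a$ a unit left singular vector for the largest singular value. ∎

*Proof of Theorem 1.* If $\Gamma<1$, then $\|T\|<1$ by Lemma 2. The right side of (3) is then a contraction, so there is exactly one solution.

If some $\gamma_j\ge1$, let $J$ be $J_j$ extended by zero and take $H=cI+dJ$. Equation (3) becomes $(I-TJ)v_2=v_0$. For $y=0$, every multiple of $a_j$ is a solution.

For $y=f_j$, the vector $v_0$ is a nonzero multiple of $Bf_j$, and hence an eigenvector of $T_j$. A solution would require $v_0\perp a_j$. That would make $a_j^\perp$ an eigenvector and give $\kappa_j=0$. So there is no equilibrium. ∎

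### B. The Worst Frequency and Theorem 2

**Lemma 4.** *Assume (i) or (ii). If $|\lambda|\ge1$ and $\zeta=1+(\lambda-1)/\rho$, then*
$$q_0(\zeta)\ge q_0(1)\qquad\text{and}\qquad \operatorname{Re}q_1(\zeta)\ge q_1(1).$$

*Proof.* The triangle inequality gives $|\zeta|\ge1$, and also $|\zeta+1|\ge2$ when $\rho\le1/2$. Write $\zeta=e^{u+i\theta}$ with $u\ge0$. Then
$$R_\pm:=\operatorname{Re}S\bar E_\pm=\sinh u\,(\cosh u\pm\nu\cos\theta)\ge0,\qquad |S|^2+\operatorname{Re}E_+\bar E_-=\cosh2u-\nu^2 .$$
Expanding the definitions gives
$$\operatorname{Re}q_1=\alpha\beta R_++(1-\alpha)(1-\beta)R_-+\tfrac12\eta(\cosh2u-\nu^2)\ge q_1(1),$$
$$q_0=\alpha\beta|S|^2+\eta R_-+(1-\alpha)(1-\beta)|E_-|^2 .$$

In case (i), $\eta\ge\beta(1-\alpha)\ge4(1-\alpha)(1-\beta)$. It therefore suffices to prove
$$4R_-+|E_-|^2-(1-\nu)^2\ge0 .$$
The left side is affine in $\nu$ and is nonnegative at $\nu=1$. At $\nu=-1$,
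$$|E_-|=\frac{|\zeta+1|^2}{2|\zeta|}=\cosh u+\cos\theta\ge2e^{-u},\qquad R_-=|E_-|\sinh u .$$
Hence $4R_-+|E_-|^2\ge8e^{-u}\sinh u+4e^{-2u}=4$, as required.

In case (ii), $\alpha\beta\ge(1-\alpha)(1-\beta)$ and $\nu\ge0$. The claim follows from
$$|S|^2+|E_-|^2=\cosh2u-2\nu\cosh u\cos\theta+\nu^2\ge(\cosh u-\nu)^2\ge(1-\nu)^2 .\qquad∎$$

*Proof of Theorem 2.* If $\Gamma\ge1$, Theorem 1 supplies an instance without an equilibrium. On it, (1) cannot converge.

Now let $\Gamma\le\bar\Gamma<1$, and let $\mathbf v^*$ be the equilibrium. Put $\mathbf e^k=\mathbf v^k-\mathbf v^*$ and $\xi^k=h(v_2^k)-h(v_2^*)$. The errors obey (1) with $x_1=(I-Q)e_1$ and $x_2=ce_2+d\xi$. This is a linear system
$$\mathbf e^{k+1}=\mathcal A\mathbf e^k+\mathcal B\xi^k,\qquad\text{with }\ \|\xi^k\|\le\|e_2^k\| .$$

Suppose $\lambda\mathbf e=\mathcal A\mathbf e+\mathcal B\xi$ with $|\lambda|\ge1$. Take $\zeta$ as in Lemma 4, and put $\omega=(\zeta-1)/2$. Then $\omega e_i=z-x_i$, and eliminating $z$ gives
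$$(\omega+1-Q)e_1=\omega e_2+x_2,\qquad \mu(\omega+Q)e_1=(1-\mu)\big(x_2-(\omega+1)e_2\big).\tag{8}$$
We also have the identity
$$\mu(\omega+t)(\omega+Q)+(1-\mu)(\omega+1-t)(\omega+1-Q)=\tfrac\zeta2Z_t .$$
Both sides are affine in $t$ and in $Q$, so it is enough to check it at $t,Q\in\{0,1\}$. Eliminating $e_1$ from (8) now gives
$$Z_ce_2+dZ'\xi=0 .$$

Inequality (7) holds at $\zeta=1$ because $\Gamma<1$. By Lemma 4 it holds at the present $\zeta$ as well. Hence $Z_c$ is invertible, $e_2=T(\zeta)\xi$, and $\|T(\zeta)\|<1$.

If $\xi=0$, then $e_2=0$, and (8) gives $\zeta e_1=0$. Thus $\mathcal A$ has spectral radius below 1. Moreover, the transfer function from $\xi$ to $e_2$ has norm below 1 on $|\lambda|=1$.

Both facts hold for every block in the compact set $\{0\le s\le1,\ b\ge s,\ \gamma\le\bar\Gamma\}$. By continuity there are $r,\vartheta<1$ such that every block of $\mathcal A$ has spectral radius below $r$, and the transfer function has norm at most $\vartheta$ on $|\lambda|=r$. The resolvent of $\mathcal A$ on that circle and the matrix $\mathcal B$ are uniformly bounded too.

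For a sequence $x$, write $\|x\|_k^2=\sum_{i\le k}r^{-2i}\|x^i\|^2$. Truncate $\xi$ after step $k$ and apply Parseval's identity on $|\lambda|=r$. This gives
$$\|\xi\|_k\le\|e_2\|_k\le C\|\mathbf e^0\|+\vartheta\|\xi\|_k,\qquad \|\mathbf e\|_k\le C\big(\|\mathbf e^0\|+\|\xi\|_k\big).$$
Therefore $r^{-k}\|\mathbf e^k\|\le\|\mathbf e\|_k\le C'\|\mathbf e^0\|$ for all $k$. ∎

### C. A Hidden Path and Theorem 3

We need a version of the lower bounds in [14], [15] with a unique fixed point and dimension-free second derivatives. Symbols introduced in the proof of the next lemma are local to it.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that, for every large odd $n$, there is a finite family of $C^\infty$ maps $\Phi:\mathbb R^n\to\mathbb R^n$ with these properties.*

- *(a) $\Phi$ vanishes outside the ball of radius 7, and $\Phi$, $D\Phi$, $D^2\Phi$ have norm at most $C_0$.*
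- *(b) There is a point $\xi_\Phi$ such that $\Phi\equiv\xi_\Phi$ near every $\xi$ with $\|\Phi(\xi)-\xi\|\le0.01$.*
- *(c) For uniformly random $\Phi$, an algorithm making at most $e^{c_0n}$ queries to $(\Phi,D\Phi)$ finds such a $\xi$ with probability at most $e^{-c_0n}$.*

*Proof.* **The path.** Let $n=2k+1$. There is a code of $W=\lfloor e^{k/1000}\rfloor$ points in $\mathbb R^k$ with pairwise distances in $[1,1.1]$. Indeed, draw $W$ random points from $\{0,\sqrt{2.2/k}\}^k$. By Hoeffding's inequality, all relative Hamming distances lie in $[0.46,0.54]$ except with probability at most $W^2e^{-0.0032k}<1$.

Let $P=\lfloor W^{1/3}\rfloor$ and fix two codewords $u_0,u_1$. The family is indexed by their continuations to a sequence $u_0,\dots,u_{P+1}$ of distinct codewords. For $0\le i\le P$, put
$$p_i=(u_i,u_{i+1})\ \text{ for even } i,\qquad p_i=(u_{i+1},u_i)\ \text{ for odd } i .$$
The steps $p_{i+1}-p_i$ have lengths in $[1,1.1]$, and consecutive steps are orthogonal. If $|i-j|\ge2$, then $\|p_i-p_j\|\ge\sqrt2$. Place the origin of $\mathbb R^{2k}$ at $p_0$. Set $p_i=p_0$ for $i<0$ and $p_i=p_P$ for $i>P$.

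**The map.** Fix smooth functions of one variable as follows.

- $\theta$ takes values in $[0,1]$, equals 1 on $(-\infty,0.65]$, and vanishes on $[0.7,\infty)$.
- $\iota(x)=1/x$ for $x\ge1/6$.
- $\omega_-,\omega_0,\omega_+\ge0$ are supported in $[1,6]$ and sum to 1 on $[2,5]$. Also $\omega_-=1$ on $[2,3]$, $\omega_+=1$ on $[4,5]$, $\omega_-=0$ above $3.5$, and $\omega_+=0$ below $3.5$.
- $\phi_1$ takes values in $[0,10]$, is supported in $[2,5]$, and equals 10 on $[3,4]$. It is nonincreasing on $[4,5]$ and equals $4.5$ on $[4.25,4.75]$.
- $\phi_2\ge0$ is supported in $[-2,4]$ and equals 10 on $[-1,3]$.

For $0\le i\le P$ let $\lambda_i(w)=\theta(\|w-p_i\|)$, and let $\Lambda=\sum_i\lambda_i$. Call $i$ *active* at $w$ if $\lambda_i(w)>0$. Since $1.4<\sqrt2$, at most two indices are active, and they are consecutive. For $\xi=(w,t)\in\mathbb R^{2k}\times\mathbb R$, define $\Phi=(\Phi_w,\Phi_t)$ by
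$$\Phi_w=\iota(\Lambda(w))\sum_{i=0}^P\lambda_i(w)\big[\omega_-(t)p_{i-1}+\omega_0(t)p_i+\omega_+(t)p_{i+1}\big],$$
$$\Phi_t=\phi_1(t)\Lambda(w)+\phi_2(t)\,\theta(3\|w\|).$$
We have $\|p_i\|<1.6$, at most two terms are present near any point, and the radial cutoffs have dimension-free derivative bounds. This proves (a).

**Proof of (b).** Suppose $\|\Phi(w,t)-(w,t)\|\le0.01$. Then $-0.01\le t<5$. We first show that
$$t\le4\ \Longrightarrow\ \|w\|>0.3 .\tag{9}$$
If $\|w\|\le0.3$, then only the index 0 is active and $\Lambda=1$. For $t\in[3,4]$ this gives $\Phi_t\ge10$. For $t\le3$ it gives $\Phi_w=0$, hence $\|w\|\le0.01$, and again $\Phi_t\ge10$. Both are impossible.

By (9), the second term of $\Phi_t$ vanishes. If $t\le2$, then $\Phi_t=0$, so $|t|\le0.01$ and $\Phi_w=0$, contrary to (9). Thus $2<t<5$ and $\Lambda\ge\Phi_t/10>1/6$. In particular, $\Phi_w$ is a convex combination of points of the path. There are three cases.

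*Case $3\le t\le4$.* Here $\Phi_w$ is a convex combination of three consecutive points. The outer weights have the form $(1-x)(1-x')$ and $xx'$ with $x,x'\in[0,1]$. Their product is at most $1/16$, so one of them is at most $1/4$. By orthogonality of the steps, $\Phi_w$ lies within $1.1\sqrt{1/4+1/16}<0.62$ of one of the other two points. Then $\Lambda(w)\ge1$ and $\Phi_t\ge10$, which is impossible.

*Case $2<t<3$.* Let $i$ be the largest active index, so that $\Phi_w\in[p_{i-2},p_{i-1}]$. If $i\ge1$, orthogonality gives $\|\Phi_w-p_i\|\ge1$, which contradicts $\|w-p_i\|<0.7$. If $i=0$, then $\Phi_w=0$, contrary to (9).

*Case $4<t<5$.* Let $i$ be the smallest active index, so that $\Phi_w\in[p_{i+1},p_{i+2}]$. The same argument excludes $i<P$. Hence $\|w-p_P\|\le0.01$ and $\Lambda=1$. On $[4,5]$, the function $t-\phi_1(t)$ has slope at least 1 and vanishes at $4.5$, so $|t-4.5|\le0.01$. Near such a point, $\Phi$ is the constant $\xi_\Phi=(p_P,4.5)$.

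**Proof of (c).** Use the coordinates from before the translation. Say that a query with $w=(w',w'')$ *names* a codeword if that codeword is at distance less than $1/2$ from $w'$ or $w''$. A query names at most two codewords. If $\|w-p_i\|\le0.7$, it names $u_i$ or $u_{i+1}$.

Count the output as a last query, and allow at most $P/2$ queries in all. Call the $r$th query *lucky* if it names some $u_j$ with $j\ge2r$. By the proof of (b), a successful output is lucky.

Consider a simulated run in which the $r$th query is answered using only the terms $i<2r$ in $\Lambda$ and $\Phi_w$. It makes the same queries as the true run up to and including the first lucky one. In the simulated run, the $r$th query depends only on the algorithm's coins and on $u_0,\dots,u_{2r-1}$. It is therefore lucky with probability at most $2P/(W-P)$. The probability of success is at most $P^2/(W-P)$, which proves (c). ∎

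The next lemma realizes $\Phi$ by a gradient. It uses $\kappa_j\neq0$: through $T$, a gradient in the direction $a_j^\perp$ acts on the coordinate along $a_j$. From here on, $C$ and $O(\cdot)$ involve constants depending only on $m,\ell,\tau,\mu,\delta,\bar b$. By compactness, $\|T\|$, $\|K^{-1}\|$, and $\|Q\|$ are bounded by such a constant.

**Lemma 6.** *Suppose that all $b_j\le\bar b$ and that $\gamma_j\ge1+\delta$ for $j=1,\dots,n$. Write $\xi(v)=(\langle a_j,v\rangle)_{j\le n}$. There are constants $\epsilon\in(0,1)$ and $R$ such that each $\Phi$ from Lemma 5 determines a $C^\infty$ function $V$ on $\mathbb R^N$ with these properties.*

- *(a) $V$ is supported in the ball of radius $R$, and $\sup\|\nabla^2V\|<1$. One query to $(\Phi,D\Phi)$ determines $\nabla V(v)$.*
- *(b) If $\|v-T\nabla V(v)\|\le\epsilon^2$, then $\|v\|<9$ and $\|\Phi(\xi(v))-\xi(v)\|\le0.01$.*
- *(c) The equation $v=T\nabla V(v)$ has exactly one solution.*

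*Proof.* Let $J=J_1\oplus\dots\oplus J_n\oplus0$. By Lemma 3, $\|J\|\le1/(1+\delta')$. The matrix $TJ$ fixes $a_1,\dots,a_n$ and maps their orthogonal complement into itself with norm at most $d/(1-c)$. Let $v^\perp$ be the projection of $v$ onto that complement.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define
$$\psi(v)=\chi(\|v\|-8)\sum_{j=1}^n\frac{\langle a_j^\perp,v\rangle}{\kappa_j}\,\Phi_j(\xi(v)),$$
$$V(v)=\frac{1-\epsilon}2\,\chi_\epsilon(v)\,v^TJv+\epsilon\psi(v),\qquad \chi_\epsilon(v)=\chi\Big(\epsilon^2\log\frac{\|v\|}9\Big),$$
with $\chi_\epsilon(0)=1$. Take $R=9e^{1/\epsilon^2}$.

The gradient and Hessian of $\psi$ are $O(1)$. Those of $\chi_\epsilon$ are $O(\epsilon^2/\|v\|)$ and $O(\epsilon^2/\|v\|^2)$. Thus $\|\nabla^2V\|\le\|J\|+O(\epsilon)$, and (a) holds for small $\epsilon$.

Now suppose $\|v-T\nabla V(v)\|\le\epsilon^2$. If $\|v\|\ge9$, then $\nabla\psi(v)=0$, and $\|TJ\|=1$ gives
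$$\|T\nabla V(v)\|\le\big(1-\epsilon+O(\epsilon^2)\big)\|v\| .$$
This is impossible for small $\epsilon$. So $\|v\|<9$, and there
$$v-T\nabla V(v)=v-(1-\epsilon)TJv-\epsilon T\nabla\psi(v).\tag{10}$$
Projecting (10) onto the complement of the $a_j$ gives $\|v^\perp\|=O(\epsilon)$.

Write $\xi=\xi(v)$. If $\|\xi\|\le7$, then $\|v\|<8$ for small $\epsilon$. Otherwise $\Phi$ vanishes near $\xi$. In both cases the cutoff in $\psi$ has no effect near $v$, and
$$\nabla\psi(v)=\sum_j\frac{\Phi_j(\xi)}{\kappa_j}\,a_j^\perp+O\big(\|D\Phi(\xi)\|\,\|v^\perp\|\big).\tag{11}$$
Since $\langle a_j,Ta_j^\perp\rangle=\kappa_j$, the components of (10) along the $a_j$ form the vector $\epsilon(\xi-\Phi(\xi))+O(\epsilon^2)$. Hence $\|\xi-\Phi(\xi)\|=O(\epsilon)$, which proves (b) for small $\epsilon$.

For (c), the map $T\nabla V$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. At any fixed point, Lemma 5(b) gives $\Phi(\xi)=\xi_\Phi$ and $D\Phi(\xi)=0$. By (11), $\nabla\psi(v)$ is then the same vector for every fixed point. Since $I-(1-\epsilon)TJ$ is invertible, (10) determines $v$. ∎

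*Proof of Theorem 3.* Discard one index if necessary so that $n$ is odd, and adjust $c_0$.

The $Bf_j$ are eigenvectors of $K$, so $v_0$ runs through the range of $B$ as $y$ varies. Each nonidentity element of $\mathcal G$ fixes only a proper subspace of this range, and finitely many proper subspaces cannot cover it. We may therefore choose and then scale $y$ so that the points $Uv_0$, $U\in\mathcal G$, are pairwise more than $(\|T\|+2)R+1$ apart.

For each $\Phi$, define
$$\tilde V(v)=\sum_{U\in\mathcal G}V(U^{-1}v-v_0),\qquad \Theta(v)=\tfrac c2\|v\|^2+d\,\tilde V(v),\qquad g=\Theta^*-\tfrac12\|\cdot\|^2,$$
where $\Theta^*$ is the convex conjugate. The terms of $\tilde V$ have disjoint supports. By Lemma 6(a), the spectrum of $\nabla^2\Theta$ stays in a compact subset of $(\alpha,\beta)$. Hence $g$ is smooth and $\mathcal G$-invariant, with $mI\preceq\nabla^2g\preceq\ell I$. Its proximal map is $H=\nabla\Theta=cI+dh$ with $h=\nabla\tilde V$. This proves statement 1.

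Suppose $\mathbf v$ has residual at most $1/C$. For $C$ large enough, (2) gives
$$\|v_2-v_0-Th(v_2)\|\le\epsilon^2 .$$
Lemma 6(a) implies $\|h\|\le R$, so $\|v_2-v_0\|\le\|T\|R+1$. In that ball only the term $U=I$ is present, and $h(v_2)=\nabla V(v_2-v_0)$. Lemma 6 therefore applies to $v=v_2-v_0$.

It follows that (3) has exactly one solution, which lies within distance 9 of $v_0$. The corresponding $v_1=(H(v_2)-(1-\mu)v_2)/\mu$ lies within $O(1)$ of $(c-1+\mu)v_0/\mu$. This proves statement 2.

Finally, each call to $H$ can be answered with one query to $(\Phi,D\Phi)$. By Lemma 6(b), a point of residual at most $1/C$ yields a point $\xi(v_2-v_0)$ that $\Phi$ moves by at most $0.01$. Statement 3 follows from Lemma 5(c). ∎

### D. Proof of Proposition 1

In one dimension, Keys' interpolant at offset $x\in[0,1/2)$ gives the samples at $-1,0,1,2$ the weights
$$-\tfrac12x(1-x)^2,\qquad 1-\tfrac52x^2+\tfrac32x^3,\qquad \tfrac12x+2x^2-\tfrac32x^3,\qquad -\tfrac12x^2(1-x).$$
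With $u=1-\cos\theta$, its response to the samples $e^{ik\theta}$ is
$$G_x=1-x^2u-x^2(1-x)u^2+i\sin\theta\,\big(x+x^2(1-x)u\big),$$
and the response at offset $-x$ is $\bar G_x$. Using $\sin^2\theta=u(2-u)$, we obtain
$$|G_x|^2=1-3x^2(1-x)^2u^2-2x^3(1-x)^3u^3 .$$

Averaging over the $L$ offsets shows that the one-dimensional matrices $AB/L$ and $B^TB/L$ are circulant with symbols $\langle\operatorname{Re}G_x\rangle=s(\theta)$ and $\langle|G_x|^2\rangle=b(\theta)^2$. Both symbols are real and even, so sines and cosines are eigenvectors. Also,
$$1\ge\operatorname{Re}G_x\ge1-6x^2+4x^3>0 ,$$
so $0<s(\theta)\le1$. The two-dimensional matrices are tensor products of the one-dimensional ones. ∎
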